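# A Short Proof of Duality for Structural Maxent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the duality theorem of Cortes, Kuznetsov, Mohri and Syed for Structural Maxent models, including its guarantee for approximate dual solutions. The proof moves the regularization term into the exponent of the Gibbs distribution. The resulting exponent describes the primal constraints as well as the dual objective, and the theorem follows by summing one pointwise inequality between Gibbs distributions. No conjugate functions, separation or minimax theorems, subdifferentials, or case distinctions are used. The same argument proves the duality theorem for conditional models, and a variant covers infinite feature families and exact constraints.

## 1. Introduction

A Maxent model estimates a density by staying as close as possible to a prior, in relative entropy, while agreeing with the feature averages of a sample (Jaynes, 1957). Such models have a long record in language processing (Berger et al., 1996) and ecology (Phillips et al., 2006). They can be trained because of duality. Exact agreement with the sample corresponds to maximum likelihood over Gibbs distributions (Della Pietra et al., 1997), and agreement within a tolerance corresponds to $L_1$-regularized maximum likelihood (Kazama & Tsujii, 2003; Dudík et al., 2004).

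In the *Structural Maxent models* of Cortes et al. (2015), features come from several families, each with a tolerance determined by its Rademacher complexity. The main theorem of that work identifies the dual problem and shows that an $\epsilon$-optimal dual vector gives a distribution within $\epsilon$ of the primal solution in relative entropy. Its proof, like that of Dudík et al. (2007), rests on Fenchel duality. Other derivations use Lagrange multipliers (Kazama & Tsujii, 2003; Dudík et al., 2004) or a minimax theorem (Langlois et al., 2024).

There is also a classical direct strategy, which is to solve the dual first and check that the resulting distribution solves the primal. Dymetman (2026) gives an economical account for equality constraints, and a similar device is familiar in finance (Rogers, 1994). For one-sided constraints, see also Ram et al. (2026, Example 5.6). In the present problem the dual is not differentiable, and the usual check proceeds coordinate by coordinate, according to the signs of the weights.

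This paper follows the direct strategy but removes the coordinate analysis. Since the regularizer does not depend on the input point, it can be added to the exponent of a Gibbs distribution without changing that distribution. After centering, the exponent is convex and positively homogeneous in the weights, and these two properties replace the usual optimality calculation. The closest earlier viewpoint we know is that of Bhattacharya & Dykstra (1995), developed further by Tabri (2021), who use Fenchel duality to express the dual as the minimization of an exponential moment over a cone of functions.

We fix the setting in Section 2.1 and prove the duality theorem in Section 2.2. We then recover the generalization bound (Section 2.3) and allow infinitely many features (Section 2.4). Section 3 treats conditional models, and Section 4 compares the proof with earlier ones.

## 2. Structural Maxent models

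Let $\mathcal X$ be a finite or countable set, $\mathsf p_0$ a distribution that is positive on all of $\mathcal X$, and $S=(x_1,\dots,x_m)$ a sample. We write $\mathrm E_S$ for the sample average. The feature map $\mathbf\Phi=(\mathbf\Phi_1,\dots,\mathbf\Phi_K)\colon\mathcal X\to\mathbb R^N$ is divided into $K$ blocks and satisfies $\|\mathbf\Phi(x)\|_\infty\le\Lambda$. Weight vectors $\mathbf w=(\mathbf w_1,\dots,\mathbf w_K)\in\mathbb R^N$ are divided in the same way.

Each block has a tolerance $\beta_k\ge\beta>0$. Cortes et al. (2015) take $\beta_k=2\mathfrak R_m(H_k)+\beta$, where $\mathfrak R_m(H_k)$ is the Rademacher complexity of the family supplying block $k$. The particular values play no role below.

### 2.1. Principle

Call a distribution $\mathsf p$ *feasible* if

$$
\big\|\mathrm E_{\mathsf p}[\mathbf\Phi_k]-\mathrm E_S[\mathbf\Phi_k]\big\|_\infty\le\beta_k\qquad\text{for all }k. \tag{1}
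$$

The primal problem is to minimize $F$, where $F(\mathsf p)=D(\mathsf p\,\|\,\mathsf p_0)$ if $\mathsf p$ is a feasible distribution and $F(\mathsf p)=+\infty$ otherwise. Here $D(\mathsf p\,\|\,\mathsf q)=\mathrm E_{\mathsf p}[\log(\mathsf p/\mathsf q)]$ is the relative entropy. It is nonnegative and vanishes only when $\mathsf p=\mathsf q$.

### 2.2. Dual problem

Define the Gibbs distributions and the regularizer by

$$
\mathsf p_{\mathbf w}[x]=\frac{\mathsf p_0[x]\,e^{\mathbf w\cdot\mathbf\Phi(x)}}{Z_{\mathbf w}},\qquad
Z_{\mathbf w}=\mathrm E_{\mathsf p_0}\big[e^{\mathbf w\cdot\mathbf\Phi}\big],\qquad
R(\mathbf w)=\sum_{k=1}^K\beta_k\|\mathbf w_k\|_1 .
$$

The dual problem is to maximize

$$
G(\mathbf w)=\mathrm E_S\Big[\log\frac{\mathsf p_{\mathbf w}}{\mathsf p_0}\Big]-R(\mathbf w).
$$

The following is Theorem 1 of Cortes et al. (2015), with attainment and uniqueness made explicit.

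**Theorem 1.** *The function $G$ attains its supremum, $F$ has a unique minimizer $\mathsf p^*$, and $\mathsf p^*=\mathsf p_{\mathbf u}$ for every maximizer $\mathbf u$ of $G$. Moreover,*

$$
\sup G=\min F,\qquad\text{and}\qquad D(\mathsf p^*\,\|\,\mathsf p_{\mathbf w})\le\sup G-G(\mathbf w)\quad\text{for all }\mathbf w. \tag{2}
$$

*In particular, $D(\mathsf p^*\,\|\,\mathsf p_{\mathbf w})\le\epsilon$ whenever $|G(\mathbf w)-\sup G|<\epsilon$.*

*Proof.* Consider the bounded function

$$
h_{\mathbf w}(x)=\mathbf w\cdot\big(\mathbf\Phi(x)-\mathrm E_S[\mathbf\Phi]\big)+R(\mathbf w),
$$

which is convex and positively homogeneous in $\mathbf w$. It describes both problems:

$$
\mathsf p\text{ is feasible}\iff \mathrm E_{\mathsf p}[h_{\mathbf w}]\ge0\ \text{ for all }\mathbf w, \tag{3}
$$

$$
\mathsf p_{\mathbf w}=\mathsf p_0\,e^{G(\mathbf w)+h_{\mathbf w}}. \tag{4}
$$

In (3), the forward implication is Hölder's inequality, and the converse follows by taking $\mathbf w$ to be plus or minus a coordinate vector. For (4), the difference $\log(\mathsf p_{\mathbf w}/\mathsf p_0)-h_{\mathbf w}$ does not depend on $x$, so it equals its sample average, which is $G(\mathbf w)$.

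The function $G$ is continuous, and $\mathsf p_{\mathbf w}\le1$ gives $G(\mathbf w)\le-\mathrm E_S[\log\mathsf p_0]-\beta\|\mathbf w\|_1$. Hence $G$ attains its supremum. Let $\mathbf u$ be any maximizer and put $\mathsf q=\mathsf p_{\mathbf u}$. By (4), the maximality of $G(\mathbf u)$ and the convexity of $h$, for all $\mathbf w$ and $t\in[0,1]$,

$$
\mathsf p_{(1-t)\mathbf u+t\mathbf w}\ \le\ \mathsf q\,e^{t(h_{\mathbf w}-h_{\mathbf u})}. \tag{5}
$$

Summing over $\mathcal X$ gives $1\le1+t\,\mathrm E_{\mathsf q}[h_{\mathbf w}-h_{\mathbf u}]+O(t^2)$ as $t\downarrow0$, and so

$$
\mathrm E_{\mathsf q}[h_{\mathbf w}]\ge\mathrm E_{\mathsf q}[h_{\mathbf u}]\qquad\text{for all }\mathbf w. \tag{6}
$$

The choices $\mathbf w=0$ and $\mathbf w=2\mathbf u$ show that $\mathrm E_{\mathsf q}[h_{\mathbf u}]=0$. Thus $\mathsf q$ is feasible, by (3) and (6).

Finally, taking logarithms in (4) and averaging under any distribution $\mathsf p$ gives

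$$
D(\mathsf p\,\|\,\mathsf p_0)=D(\mathsf p\,\|\,\mathsf p_{\mathbf w})+G(\mathbf w)+\mathrm E_{\mathsf p}[h_{\mathbf w}], \tag{7}
$$

where the last two terms are finite. At $(\mathsf p,\mathbf w)=(\mathsf q,\mathbf u)$, this reads $F(\mathsf q)=G(\mathbf u)$. At $(\mathsf p,\mathbf u)$ with $\mathsf p$ feasible, it gives $F(\mathsf p)\ge D(\mathsf p\,\|\,\mathsf q)+G(\mathbf u)$, so $\mathsf q$ is the unique minimizer of $F$. At $(\mathsf q,\mathbf w)$, it gives $G(\mathbf u)\ge D(\mathsf q\,\|\,\mathsf p_{\mathbf w})+G(\mathbf w)$, which completes (2). □

### 2.3. Generalization bound

Suppose that $S$ is drawn from a distribution $\mathcal D$, and let $\mathcal L_{\mathcal D}(\mathbf w)=\mathrm E_{\mathcal D}[-\log\mathsf p_{\mathbf w}]$. Theorem 2 of Cortes et al. (2015) combines a uniform convergence bound, which makes $\mathcal D$ feasible with high probability, with the deterministic statement below. Their argument becomes brief when written in terms of $h$.

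**Theorem 2.** *If $\mathcal D$ is feasible and $\mathbf u$ maximizes $G$, then $\mathcal L_{\mathcal D}(\mathbf u)\le\mathcal L_{\mathcal D}(\mathbf w)+2R(\mathbf w)$ for all $\mathbf w$.*

*Proof.* By (3), both $\mathrm E_{\mathcal D}[h_{\mathbf u}]$ and $\mathrm E_{\mathcal D}[h_{-\mathbf w}]$ are nonnegative. Hence, by (4),

$$
\mathcal L_{\mathcal D}(\mathbf u)-\mathcal L_{\mathcal D}(\mathbf w)
=G(\mathbf w)-G(\mathbf u)+\mathrm E_{\mathcal D}[h_{\mathbf w}-h_{\mathbf u}]
\le\mathrm E_{\mathcal D}[h_{\mathbf w}+h_{-\mathbf w}]=2R(\mathbf w).\qquad\square
$$

### 2.4. Infinite feature families

Structural Maxent is intended for infinite families of features, although Cortes et al. (2015) state duality in $\mathbb R^N$. The proof above needs finite dimension and $\beta>0$ only to obtain a maximizer of $G$. Without these assumptions a maximizer may not exist, but a maximizing sequence can take its place.

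**Theorem 3.** *Let each block contain arbitrarily many features, all bounded in absolute value by $\Lambda$. Let $\beta_k\ge0$, and let $\mathbf w$ range over the vectors with $\|\mathbf w\|_1<\infty$. Then $F$ has a unique minimizer $\mathsf p^*$, and (2) holds.*

Appendix A contains the proof. Duality with infinitely many constraints is known through convex analysis (Altun & Smola, 2006; Tabri, 2021). We include the theorem to show that the elementary argument reaches this case too.

## 3. Conditional Structural Maxent models

Now let $\mathcal Y$ be a finite set of labels, $S=((x_1,y_1),\dots,(x_m,y_m))$ a labeled sample, and $\mathbf\Phi\colon\mathcal X\times\mathcal Y\to\mathbb R^N$ a bounded feature map. As in Theorem 1, $\beta_k\ge\beta>0$. Let $\widehat{\mathsf p}$ be the empirical distribution of the inputs. Conditional distributions $\mathsf p[\cdot|x]$ are considered only for $x$ in its support, and the prior $\mathsf p_0[y|x]$ is positive.

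### 3.1. Principle

In this section, $\mathrm E_{\mathsf p}$ denotes expectation over $x\sim\widehat{\mathsf p}$ and $y\sim\mathsf p[\cdot|x]$, and feasibility is again defined by (1). Put

$$
\widetilde D(\mathsf p\,\|\,\mathsf q)=\mathrm E_{x\sim\widehat{\mathsf p}}\big[D(\mathsf p[\cdot|x]\,\|\,\mathsf q[\cdot|x])\big].
$$

The primal objective $\widetilde F(\mathsf p)$ equals $\widetilde D(\mathsf p\,\|\,\mathsf p_0)$ for feasible $\mathsf p$ and $+\infty$ otherwise.

### 3.2. Dual problem

Let $\mathsf p_{\mathbf w}[y|x]=\mathsf p_0[y|x]\,e^{\mathbf w\cdot\mathbf\Phi(x,y)}/Z_{\mathbf w}(x)$, normalized over $y$, and let $\widetilde G(\mathbf w)=\mathrm E_S[\log(\mathsf p_{\mathbf w}/\mathsf p_0)]-R(\mathbf w)$.

**Theorem 4.** *The function $\widetilde G$ attains its supremum, $\widetilde F$ has a unique minimizer $\mathsf p^*$, and*

$$
\sup\widetilde G=\min\widetilde F,\qquad \widetilde D(\mathsf p^*\,\|\,\mathsf p_{\mathbf w})\le\sup\widetilde G-\widetilde G(\mathbf w)\quad\text{for all }\mathbf w.
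$$

This is Theorem 4 of Cortes et al. (2015), with a misprint corrected. Their statement has $\mathsf p_0$ in place of $\mathsf p_{\mathbf w}$ in the last divergence, while their proof has $\mathsf p_{\mathbf w}$.

*Proof.* Define $h_{\mathbf w}(x,y)$ by the same formula as before, so that (3) holds. The difference $g_{\mathbf w}=\log(\mathsf p_{\mathbf w}/\mathsf p_0)-h_{\mathbf w}$ depends on $x$ alone, and its average under $\widehat{\mathsf p}$ is $\widetilde G(\mathbf w)$. This gives (7) with $\widetilde D$ and $\widetilde G$.

A maximizer $\mathbf u$ of $\widetilde G$ exists by the same bound as before. Put $\mathsf q=\mathsf p_{\mathbf u}$ and $\mathbf v=(1-t)\mathbf u+t\mathbf w$, with $t\in[0,1]$. For each $x$, the convexity of $h$ gives

$$
\sum_y\mathsf q[y|x]\,e^{t(h_{\mathbf w}-h_{\mathbf u})(x,y)}
\ge\sum_y\mathsf q[y|x]\,e^{(h_{\mathbf v}-h_{\mathbf u})(x,y)}
=e^{g_{\mathbf u}(x)-g_{\mathbf v}(x)}
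\ge1+g_{\mathbf u}(x)-g_{\mathbf v}(x).
$$

Averaging over $\widehat{\mathsf p}$ yields $\mathrm E_{\mathsf q}[e^{t(h_{\mathbf w}-h_{\mathbf u})}]\ge1$, and letting $t\downarrow0$ gives (6). The rest of the proof of Theorem 1 uses only (3), (6), (7) and the homogeneity of $h$, so it applies unchanged. □

## 4. Discussion

The original proof of Theorem 1 invokes the Fenchel duality theorem in Banach spaces, verifies its continuity hypothesis, and computes two conjugate functions and an adjoint. A separate calculation then gives the approximation guarantee. The existence part of that argument lies inside the quoted theorem, as it does in proofs by minimax or Lagrangian duality. The only existence result used in Section 2.2 is that a continuous function on a compact subset of $\mathbb R^N$ has a maximum.

The simplest alternative we know is the direct strategy in its usual form. For this problem it takes five steps:

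1. Find a maximizer $\mathbf u$ of $G$.
2. Show that $\nabla\log Z_{\mathbf w}=\mathrm E_{\mathsf p_{\mathbf w}}[\mathbf\Phi]$.
3. Derive optimality conditions for positive, negative and zero coordinates of $\mathbf u$, or split each weight into two nonnegative parts and treat the boundary separately.
4. Recombine these conditions into feasibility and complementary slackness.
5. Conclude with a relative entropy identity.

Our proof keeps the first and last steps and replaces the middle three by summing (5). Feasibility and complementary slackness both come from (6), and the formula (4) behind it also supplies the final identity. No coordinate of $\mathbf u$ is ever inspected. As a result, the proof carries over to any norm on each block, with the dual norm in (1): one lets $\mathbf w$ range over a single block for the converse in (3), and adjusts the constant in the upper bound on $G$.

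The individual devices are standard. Identity (7) is of the kind used by Csiszár (1975) and Dymetman (2026), and it also underlies the second half of the proof of Cortes et al. (2015). Inequality (6) is a first-order condition in variational form, and testing at $0$ and $2\mathbf u$ is the usual way to exploit homogeneity. The contribution here is to write both problems in terms of $h_{\mathbf w}$, so that these devices suffice.

## 5. Conclusion

Once the regularizer is placed in the exponent, Structural Maxent duality follows from the convexity and homogeneity of that exponent and the fact that Gibbs distributions sum to one. A single argument gives equality of the optimal values, existence and uniqueness of the primal solution, and the guarantee for approximate dual solutions, for both unconditional and conditional models.

## A. Duality

The use of geometric mixtures to obtain a limiting distribution from a maximizing sequence, with a divergence bound as in (9) below, follows Csiszár & Matúš (2003; 2008). We give the argument in full and then deduce feasibility from the homogeneity of $h$.

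**Theorem 3.** *Let each block contain arbitrarily many features, all bounded in absolute value by $\Lambda$. Let $\beta_k\ge0$, and let $\mathbf w$ range over the vectors with $\|\mathbf w\|_1<\infty$. Then $F$ has a unique minimizer $\mathsf p^*$, and (2) holds.*

*Proof.* Each $h_{\mathbf w}$ is still bounded, and (3), (4) and (7) hold with the same proofs. Put $\gamma=\sup G$, so that $0=G(0)\le\gamma\le-\mathrm E_S[\log\mathsf p_0]<\infty$, and put $\delta(\mathbf w)=\gamma-G(\mathbf w)$. For $t\in(0,1)$, formula (4) and the convexity of $h$ give the following counterpart of (5):

$$
\mathsf p_{(1-t)\mathbf v+t\mathbf w}\le\mathsf p_0\,e^{\gamma+(1-t)h_{\mathbf v}+th_{\mathbf w}}
=\mathsf p_{\mathbf v}^{1-t}\,\mathsf p_{\mathbf w}^{t}\,e^{(1-t)\delta(\mathbf v)+t\delta(\mathbf w)}.
$$

Summing over $\mathcal X$ and using $e^{-s}\ge1-s$, we obtain

$$
\sum_x\mathsf p_{\mathbf v}[x]^{1-t}\,\mathsf p_{\mathbf w}[x]^{t}\ge1-(1-t)\delta(\mathbf v)-t\delta(\mathbf w). \tag{8}
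$$

Choose $\mathbf u_n$ with $\delta(\mathbf u_n)\to0$ and write $\mathsf q_n=\mathsf p_{\mathbf u_n}$. At $t=1/2$, inequality (8) gives

$$
\|\sqrt{\mathsf q_n}-\sqrt{\mathsf q_l}\|_2^2\le\delta(\mathbf u_n)+\delta(\mathbf u_l).
$$

Hence $\sqrt{\mathsf q_n}$ converges in $\ell_2(\mathcal X)$ to $\sqrt{\mathsf q}$ for some distribution $\mathsf q$. By the Cauchy–Schwarz inequality, $\|\mathsf q_n-\mathsf q\|_1\le2\|\sqrt{\mathsf q_n}-\sqrt{\mathsf q}\|_2\to0$.

Take $\mathbf v=\mathbf u_n$ in (8). Since $|a^{1-t}-b^{1-t}|\le|a-b|^{1-t}$ for $a,b\ge0$, Hölder's inequality shows that replacing $\mathsf q_n$ by $\mathsf q$ changes the sum by at most $\|\mathsf q_n-\mathsf q\|_1^{1-t}$. Letting $n\to\infty$, and writing $r=\mathsf p_{\mathbf w}/\mathsf q$ on the support of $\mathsf q$, we get

$$
\mathrm E_{\mathsf q}\Big[\frac{1-r^t}{t}\Big]\le\delta(\mathbf w).
$$

As $t\downarrow0$, the integrand increases to $-\log r$, and it is bounded below by the $\mathsf q$-integrable function $1-r$. Monotone convergence therefore gives

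$$
D(\mathsf q\,\|\,\mathsf p_{\mathbf w})\le\gamma-G(\mathbf w)\qquad\text{for all }\mathbf w. \tag{9}
$$

At $\mathbf w=0$, this says that $D(\mathsf q\,\|\,\mathsf p_0)\le\gamma$. By (7) and (9), $\mathrm E_{\mathsf q}[h_{\mathbf w}]\ge-\gamma$ for all $\mathbf w$. Replacing $\mathbf w$ by $s\mathbf w$ and letting $s\to\infty$ gives $\mathrm E_{\mathsf q}[h_{\mathbf w}]\ge0$. Thus $\mathsf q$ is feasible and $F(\mathsf q)\le\gamma$.

For any feasible $\mathsf p$, (3) and (7) give $F(\mathsf p)\ge D(\mathsf p\,\|\,\mathsf q_n)+G(\mathbf u_n)$. It follows that $F(\mathsf p)\ge\gamma$, and that equality forces $D(\mathsf p\,\|\,\mathsf q_n)\to0$. In that case Pinsker's inequality, $\|\mathsf p-\mathsf q_n\|_1^2\le2D(\mathsf p\,\|\,\mathsf q_n)$, gives $\mathsf p=\mathsf q$. So $\mathsf q$ is the unique minimizer of $F$, its value is $\gamma$, and (9) is the inequality in (2). □
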